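\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\sfT}{\mathsf{T}}

\begin{document}

\title{Order-Optimal Controllers for Tracking Optimal Power Flow Solutions Under Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers distributed energy resources (DERs) that track the solution of a time-varying, linearized and regularized optimal power flow (OPF) problem using signals broadcast over a lossy channel. The tracking bound of Dall'Anese, Simonetto, and Dhople for this setting is quadratic in the condition number, and has an error floor caused by the losses. A controller is developed that has no such floor. Let $\kappa$ be the ratio of the voltage sensitivity to the geometric mean of the regularization parameters. With at most $E$ consecutive losses and a solution that drifts by $\sigma$ per step, the network and the channel contribute $O((E+1)(\kappa+1)\sigma)$ to its error on a fixed network. The analysis also covers unequal links, random outages of unbounded length, and time-varying network models. A matching lower bound is proved for controllers that process measurements node by node. Up to a logarithm, it holds for every deterministic causal controller, even one that signals through the grid.
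\end{abstract}

\section{Introduction}

Feedback-based OPF methods interleave optimization steps with voltage measurements, so that DER setpoints can follow loads and ambient conditions as they change~\cite{pursuit}. Typically, an aggregator turns the measurements into multipliers and broadcasts them. When packets are lost, each DER acts on old information, and the aggregator does not know which DERs are affected. This raises the question of how much tracking accuracy the losses must cost.

For reliable links, contraction-based tracking bounds are available in~\cite{pursuit,BDS} and, for stochastic problems, in~\cite{Lauand}. Delays and drops are treated in~\cite{BD} for maps that contract in the maximum norm, or in the Euclidean norm with a factor below $1/\sqrt{N_d+1}$, where $N_d$ counts outdated variables; the latter calls for strong regularization. Asynchronous dual and projected-gradient feedback schemes are analyzed in~\cite{Magnusson,Behrendt}, and delayed descent-ascent for static problems in~\cite{Adibi}. None of these methods is accelerated. Conversely, the accelerated method of~\cite{CP} addresses static problems, where $E$ consecutive losses could be handled by sending each message $E+1$ times. Its multi-timescale extension~\cite{ZJ} is also static and uses known periodic schedules. Order-optimal tracking is established in~\cite{Madden} for centralized first-order minimization.

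The closest work is~\cite{DSD}, whose Theorem~1 bounds the tracking error of a primal-dual gradient controller under packet losses. The present paper improves that result as follows.
i) A modified controller removes the loss-induced floor, has a drift gain that is linear rather than quadratic in $\kappa$ on a fixed network, and needs no bound on the length of outages (Theorem~\ref{thm:upper}).
ii) This gain is optimal up to a constant among node-wise controllers, and up to a logarithm among all deterministic causal controllers; no oracle or linear-span restriction is imposed (Theorem~\ref{thm:lower}).
iii) No admissible stepsize gives the controller of~\cite{DSD} the same guarantee (Proposition~\ref{prop:old}).

Several ingredients are borrowed. Running sums were used against packet losses in~\cite{HVD}, and the auxiliary sequence in the analysis follows the error-feedback technique~\cite{SK}. Mixtures of proximal centers at several time scales appear in~\cite{ZJ}, and local steps between communications in~\cite{LLZ}. The node-wise lower bound adapts the chain construction of~\cite{AS} to tracking, in the spirit of~\cite{Madden}. The bound for arbitrary controllers needs a further argument, in which small load variations hide the signals of the DERs.

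\section{Time-Varying Optimal Power Flow}

Consider a feeder\footnote{$\|\cdot\|$ is the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ the inner product, $\proj_{\cY}$ the projection onto $\cY$, and $[x;y]$ vertical stacking. Empty sums are zero.} with a set $\cG$ of DERs and $M$ monitored nodes. At time $k$, DER $i$ has a setpoint $u_i=[P_i;Q_i]$, a cost $f_i^k$, and a nonempty convex compact operating region $\cY_i^k$. Let $u$ stack the setpoints, $f^k(u):=\sum_i f_i^k(u_i)$, and $\cY^k:=\prod_i\cY_i^k$. The monitored voltage magnitudes are modeled as $S^ku+a^k$, where $\|S^k\|\le G$ and $a^k$ depends on unknown loads. All these data are deterministic.

\subsection{Target Optimization Problem}

Define $A^k:=[-S^k;S^k]$, with columns $A_i^k$ for DER $i$, and
\[
g^k(u):=[\,V^{\min}\mathbf 1-S^ku-a^k;\ S^ku+a^k-V^{\max}\mathbf 1\,].
\]
The linearized OPF problem minimizes $f^k$ over $\cY^k$ subject to $g^k(u)\le0$. Its regularized Lagrangian, for $\nu,\epsilon>0$, is
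\[
\cL^k(u,\lambda):=f^k(u)+\langle\lambda,g^k(u)\rangle+\tfrac{\nu}{2}\|u\|^2-\tfrac{\epsilon}{2}\|\lambda\|^2 .
\]
The multipliers $\lambda=[\gamma;\mu]$ range over a compact box $\cD\subset\mathbb R_+^{2M}$. The target is the unique saddle point $z^{*,k}=[u^{*,k};\lambda^{*,k}]$ of $\cL^k$ on $\cY^k\times\cD$. This is the target of~\cite{DSD} when, as there, $\cD$ contains the optimal multipliers. Write
\[
\|z\|_W^2:=\nu\|u\|^2+\epsilon\|\lambda\|^2,\qquad \kappa:=G/\sqrt{\nu\epsilon},\qquad \eta:=\min\{\nu,\epsilon\},\qquad \bar\eta:=\max\{\nu,\epsilon\}.
\]
The aggregator measures voltages $m^k$ while $u^k$ is applied, and forms $y^k:=[V^{\min}\mathbf 1-m^k;\ m^k-V^{\max}\mathbf 1]$.

\smallskip
\noindent\emph{Assumption 1.} Each $f_i^k$ is convex and continuously differentiable, with an $L$-Lipschitz gradient on $\cY_i^k$. \hfill$\Box$

\smallskip
\noindent\emph{Assumption 2.} $\|z^{*,k+1}-z^{*,k}\|_W\le\sigma$ for all $k$. \hfill$\Box$

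\smallskip
\noindent\emph{Assumption 3.} $\Ex\|m^k-S^ku^k-a^k\|^2\le e_d^2$ for all $k$. \hfill$\Box$

\smallskip
These follow from the assumptions of~\cite{DSD}, with $\sigma=\sqrt{\bar\eta}\,\sigma_z$ if $\sigma_z$ bounds the Euclidean drift. The constant $e_d$ covers both sensor and linearization errors. Costs and operating regions may change abruptly, provided that the target does not.

\subsection{Objective}

Suppose that DER $i$ loses at most $E_i$ consecutive packets. The controller of~\cite{DSD} is
\begin{equation}\label{eq:old}
u_i^{k+1}=\proj_{\cY_i^k}\{u_i^k-\alpha\nabla_{u_i}\cL^k(u^k,\lambda^{\ell})\},\qquad
\lambda^{k+1}=\proj_{\cD}\{\lambda^k+\alpha(y^k-\epsilon\lambda^k)\},
\end{equation}
where $\ell\in[k-E_i,k]$ indexes the newest multiplier held by DER $i$. Let $L_{\nu,\epsilon}^2=(L+\nu+2G)^2+2(G+\epsilon)^2$ and $\rho^2=1-2\eta\alpha+\alpha^2L_{\nu,\epsilon}^2$. For $0<\alpha<2\eta/L_{\nu,\epsilon}^2$, \cite[Thm.~1]{DSD} gives
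\begin{equation}\label{eq:oldbound}
\limsup_{k\to\infty}\|z^k-z^{*,k}\|\le\frac{\alpha\sqrt{e_u^2+2e_d^2}+\sigma_z}{1-\rho},\qquad
e_u=\alpha K_0\Big(\sum_{i}E_i^2X_i^2\Big)^{1/2}.
\end{equation}
Here $X_i$ bounds the norm of the two columns of $S^k$ that belong to DER $i$, and $K_0>0$ is an a priori bound on the dual gradients.

Since $1-\rho\le\min\{\alpha\eta,\eta^2/L_{\nu,\epsilon}^2\}$, this bound is at least $(L_{\nu,\epsilon}/\eta)^2\sigma_z+e_u/\eta$. The second term persists even for a static problem with exact measurements. The aim is to remove it, and to find the best possible order of the first.

\section{Design of Feedback Controllers}

\subsection{Preliminaries}

From here on, packet $k$ is the one formed from $m^k$, and packet $0$ is a common initialization. DER $i$ computes $u_i^k$ from its data at time $k-1$ and from its newest packet, whose index is $\ell_i(k)\le k-1$. No acknowledgments are sent. With this indexing, the timing in~\eqref{eq:old} reads $k-E_i-2\le\ell_i(k)\le k-2$.

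Let $\cF_k$ be generated by the measurement errors and the indices $\ell_i(\cdot)$ up to time $k$. Partition $\cG$ into groups $\cG_c$ in any way, for instance by link quality.

\smallskip
\noindent\emph{Assumption 4.} For each group there are numbers $H_c\ge2$ and $t_{c,j}\ge0$ such that, for all $i\in\cG_c$ and $1\le j<k$,
\[
\Pr\{\ell_i(k)<k-j\mid\cF_{k-j}\}\le t_{c,j}^2,\qquad \sum_{j\ge1}t_{c,j}\,\mathrm e^{j/(40H_c)}\le H_c. \tag*{$\Box$}
\]

Thus $H_c$ is an effective outage length. Losses may be arbitrarily correlated across DERs. Two cases are of particular interest.
\begin{itemize}
\item If at most $E$ consecutive packets are lost, take $t_{c,j}=1$ for $j\le E+1$ and zero otherwise. Then $H_c=2(E+1)$ is valid.
\item If each packet is lost with probability $\varrho<1$, independently of the past, take $t_{c,j}^2=\varrho^{j-1}$. Then $H_c=4/(1-\varrho)$ is valid, because $\sqrt\varrho\le\mathrm e^{-2/H_c}$ bounds the sum by $1.01(1+0.51H_c)$.
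\end{itemize}

Let $G_c>0$ bound, for all $k$, the norm of the submatrix of $S^k$ formed by the columns of group $c$. Let $\Delta$ satisfy $\|S^k-\bar S\|\le\Delta$ for all $k$ and some constant matrix $\bar S$. One can take $\Delta=0$ for a fixed network and $\Delta=G$ in general. Given a time constant $T$, set
\[
\Gamma^2:=\sum_cH_c^2G_c^2,\qquad \theta_c:=H_c^2G_c^2/\Gamma^2,\qquad b_c:=\theta_cT/H_c .
\]

\subsection{Feedback Controllers}

Each DER predicts the current multiplier by a moving average $p_c$ whose memory matches its outages. When a packet arrives, a running sum reveals the accumulated prediction error, which the DER then offsets through a proximal center $x_i$. Start from any $u^0$ and $\lambda^0\in\cD$, with $p_c^0=\lambda^0$ and $\Pi_i^0=0$. For $k=1,2,\ldots$, the steps are as follows.

\smallskip
\noindent\textbf{[S1]} DER $i\in\cG_c$ sets $\ell=\ell_i(k)$, $\pi_i^k=(A_i^{k-1})^\sfT p_c^{\ell}$, $\hat u_i^k=\proj_{\cY_i^{k-1}}\{u_i^{k-1}\}$, and
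\begin{align}
x_i^k&=u_i^0+\frac1{H_c}\sum_{j=1}^{k-1}(u_i^j-x_i^j)-\frac1{\nu T}\Big(\Pi_i^\ell-\sum_{j=1}^{\ell}\pi_i^j\Big),\label{eq:x}\\
u_i^k&=\proj_{\cY_i^{k-1}}\left\{\frac{Tu_i^{k-1}+(T/H_c)x_i^k-\big(\nabla f_i^{k-1}(\hat u_i^k)+\pi_i^k\big)/\nu}{1+T+T/H_c}\right\}.\label{eq:u}
\end{align}

\noindent\textbf{[S2]} The aggregator measures $m^k$ and computes
\begin{gather}
\lambda^k=\proj_{\cD}\left\{\frac{T\lambda^{k-1}+\sum_cb_cp_c^{k-1}+y^k/\epsilon}{1+T+\sum_cb_c}\right\},\label{eq:lam}\\
p_c^k=p_c^{k-1}+(\lambda^k-p_c^{k-1})/H_c,\qquad \Pi_i^k=\Pi_i^{k-1}+(A_i^{k-1})^\sfT\lambda^k.\label{eq:p}
\end{gather}

\noindent\textbf{[S3]} The aggregator broadcasts $\{p_c^k\}$ and $\{\Pi_i^k\}$ as packet $k$.

\smallskip
Each DER evaluates one gradient per step, and the sums in~\eqref{eq:x} can be kept recursively. For a fixed network, the single vector $\sum_{j=1}^k\lambda^j$ replaces all the $\Pi_i^k$. Only differences of $\mu$- and $\gamma$-parts are used, so with one group a packet holds $2M$ numbers, as in~\cite{DSD}. For a varying network the aggregator needs $S^k$; alternatively, under bounded losses, it can repeat its last $\max_iE_i+1$ multipliers in every packet.

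The next lemma bounds the effect of losses by the actual motion of the multipliers, rather than by a constant. For $i\in\cG_c$, define
\[
s_c^k:=\lambda^k-p_c^{k-1},\qquad d_i^k:=(A_i^{k-1})^\sfT\lambda^k-\pi_i^k,\qquad J_i^k:=H_cd_i^k+\sum_{j=\ell_i(k)+1}^{k-1}d_i^j .
\]
A subscript $c$ on a DER quantity denotes its stack over $\cG_c$. Let $q:=1-1/(6T)$. For a horizon $\bar k$ and a random sequence $\xi$, let $\|\xi\|_*^2:=\sum_{k=1}^{\bar k}q^{\bar k-k}\,\Ex\|\xi^k\|^2$.

\begin{lemma}\label{lem:loss}
If Assumption 4 holds and $T\ge4H_c$, then $\|J_c\|_*\le4\sqrt2\,H_cG_c\|s_c\|_*$ for every $\bar k$. \hfill$\Box$
\end{lemma}

The moving averages dissipate enough energy to absorb this error, which leads to the main result.

\begin{theorem}\label{thm:upper}
Let Assumptions 1--4 hold, and choose
\begin{equation}\label{eq:T}
T\ \ge\ \frac L\nu+\frac{18\Delta^2}{\nu\epsilon}+\frac{6\Gamma}{\sqrt{\nu\epsilon}}+4\max_cH_c .
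\end{equation}
Then the iterates $z^k=[u^k;\lambda^k]$ of \textbf{[S1]}--\textbf{[S3]} satisfy, for every $k$,
\begin{equation}\label{eq:main}
\big(\Ex\|z^k-z^{*,k}\|_W^2\big)^{1/2}\le2\,\mathrm e^{-k/(12T)}\|z^0-z^{*,0}\|_W+15\,T\sigma+\frac{6e_d}{\sqrt\epsilon}.
\end{equation}
The term $L/\nu$ can be dropped from~\eqref{eq:T} for the proximal variant, in which~\eqref{eq:u} is solved with $\hat u_i^k=u_i^k$. \hfill$\Box$
\end{theorem}

All proofs are in the Appendix. The proximal variant amounts to a strongly convex problem in two variables at each DER.

Under the assumptions of~\cite{DSD}, the theorem applies to each individual sequence of losses and errors, so the expectation can be removed. With one group and $E=\max_iE_i$, it yields
\begin{equation}\label{eq:cor}
\limsup_{k\to\infty}\|z^k-z^{*,k}\|\le15\,T\sqrt{\bar\eta/\eta}\;\sigma_z+\frac{6e_d}{\eta},\qquad
T=\frac L\nu+\frac{18\Delta^2}{\nu\epsilon}+(E+1)(12\kappa+8).
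\end{equation}
Three comparisons with~\eqref{eq:oldbound} are in order.
\begin{itemize}
\item There is no counterpart of $e_u$. If $\sigma=e_d=0$, convergence is exact and linear. The gain from $e_d$ does not depend on the losses.
\item The dependence on $L$ is linear, and so is the dependence on $G$ for a fixed network. Neither $L/\nu$ nor $\Delta^2/(\nu\epsilon)$ is multiplied by $E$.
\item With one DER per group, $\Gamma=2(\sum_i(E_i+1)^2X_i^2)^{1/2}$. This is the analogue of the sum in $e_u$, but it now multiplies the drift instead of the constant $K_0$.
\end{itemize}
In return, the tuning uses the outage lengths $H_c$, which the stepsize condition for~\eqref{eq:oldbound} does not.

\subsection{Limits of performance}

Fix a network $S$ that is known to all parties, as is the loss pattern. A \emph{causal controller} is any deterministic rule of the following form. Packet $k$ is a function of the measurements up to time $k$, and may have any size. The setpoint $u_i^k$ is a function of $\{f_i^j,\cY_i^j\}_{j\le k}$ and of the packets that DER $i$ has received. In particular, DERs may encode their private data in their power injections.

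A causal controller is \emph{node-wise} if each packet has one message per monitored node, computed from that node's measurements, and each DER reads only the messages of nodes whose voltage it affects through $S$. Both~\eqref{eq:old} and \textbf{[S1]}--\textbf{[S3]} can be implemented in this form.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge4$, $E\ge0$, and $\mathrm{err}:=\limsup_k\sqrt\nu\,\|u^k-u^{*,k}\|$. Consider feasible OPF problems with linear costs and uniformly bounded data that satisfy Assumptions 1--3, with at most $E$ consecutive losses. In each case below there is a fixed network with $\|S\|\le G$ on which the statement holds.
\begin{enumerate}
\item[(a)] Every node-wise controller has $\mathrm{err}\ge(E+1)\kappa\sigma/224$ on some such problem with exact measurements.
\item[(b)] Every causal controller has
\[
\mathrm{err}\ge\frac{(E+1)\kappa\sigma}{1024\log_2((E+1)\kappa)}
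\]
on some such problem with exact measurements.
\item[(c)] Every causal controller has $\mathrm{err}\ge e_d/(2\sqrt\epsilon)$ on some such problem that is static. \hfill$\Box$
\end{enumerate}
\end{theorem}

Combine this with the proximal variant in Theorem~\ref{thm:upper}. Over fixed networks with $\|S\|\le G$ and $\kappa\ge4$, the smallest worst-case error of a node-wise controller is
\[
\Theta\big((E+1)\kappa\sigma+e_d/\sqrt\epsilon\big),
\]
with absolute constants. Arbitrary causal controllers can gain at most a factor $O(\log((E+1)\kappa))$.

\section{Example of Application}

One inverter regulating one voltage already shows that a sharper analysis of~\eqref{eq:old} could not give Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:old}
Let $\nu=\epsilon$, $S=[G\ \ 0]$, $\kappa\ge4$, and $e_d=0$, and let every $(E+1)$th packet be delivered. Run~\eqref{eq:old} with $0<\alpha<1/\nu$, a range that contains all stepsizes allowed in~\eqref{eq:oldbound}.
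\begin{enumerate}
\item[(a)] If $\alpha\nu>16/((E+1)\kappa^2)$, there is a static problem whose saddle point is unstable.
\item[(b)] Otherwise, there is a problem with linear costs and drift $\sigma$ for which $\mathrm{err}\ge(E+1)\kappa^2\sigma/32$. \hfill$\Box$
\end{enumerate}
\end{proposition}

On the same problems, \textbf{[S1]}--\textbf{[S3]} with $T=14(E+1)\kappa$ satisfies~\eqref{eq:main}, so that $\mathrm{err}\le210(E+1)\kappa\sigma$.

For a sense of scale, take $\nu=10^{-3}$, $\epsilon=10^{-4}$, and $L=6$, as in the test case of~\cite{DSD}. Suppose for illustration that $G=1$, $\Delta=0$, and $E=9$. The coefficient of $\sigma_z$ then exceeds $6\times10^9$ in~\eqref{eq:oldbound}, and is below $2\times10^7$ in~\eqref{eq:cor}. Both figures are worst-case guarantees rather than simulated errors.

\section{Concluding Remarks}

This paper determined the order of the tracking error that packet losses impose on regularized OPF controllers, and gave a controller that attains it. The constants were not optimized. The lower bounds range over the sensitivity matrices allowed in~\cite[Thm.~1]{DSD}; the hard networks are large and are not derived from line impedances. They do not cover DERs that measure their own voltages or loads. It remains open whether the logarithm in Theorem~\ref{thm:lower}(b) and the term in $\Delta^2$ in~\eqref{eq:T} are necessary.

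\section*{Appendix}

\noindent\emph{Proof of Lemma~\ref{lem:loss}.}
Let $\chi_i^{k,j}$ be the indicator of $\{\ell_i(k)<k-j\}$. By~\eqref{eq:p},
\[
d_i^k=(A_i^{k-1})^\sfT\Big(s_c^k+\frac1{H_c}\sum_{j=1}^{k-1}\chi_i^{k,j}s_c^{k-j}\Big),\qquad
J_i^k=H_cd_i^k+\sum_{j=1}^{k-1}\chi_i^{k,j}d_i^{k-j}.
\]
Both $s_c^{k-j}$ and $d_i^{k-j}$ are $\cF_{k-j}$-measurable. Conditioning on $\cF_{k-j}$ therefore gives
\[
\Ex\sum_{i\in\cG_c}\chi_i^{k,j}\|(A_i^{k-1})^\sfT s_c^{k-j}\|^2\le2G_c^2t_{c,j}^2\,\Ex\|s_c^{k-j}\|^2,\qquad
\Ex\sum_{i\in\cG_c}\chi_i^{k,j}\|d_i^{k-j}\|^2\le t_{c,j}^2\,\Ex\|d_c^{k-j}\|^2 .
\]
Delaying a sequence by $j$ steps, padded with zeros, multiplies $\|\cdot\|_*$ by at most $q^{-j/2}$. Since $-\ln q\le1/(6T-1)\le1/(20H_c)$, Assumption 4 gives $\sum_jt_{c,j}q^{-j/2}\le H_c$. The triangle inequality now yields $\|d_c\|_*\le2\sqrt2G_c\|s_c\|_*$ and $\|J_c\|_*\le2H_c\|d_c\|_*$. \hfill$\blacksquare$

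\medskip
\noindent\emph{Normalization.}
In the remaining proofs, multiply $u$ by $\sqrt\nu$ and $\lambda$ by $\sqrt\epsilon$, and divide voltages by $\sqrt\epsilon$. The problem and both controllers keep their form, with $\nu=\epsilon=1$ and $\|\cdot\|_W=\|\cdot\|$. The constants $G,G_c,\Gamma,\Delta$ are divided by $\sqrt{\nu\epsilon}$. The constants $L,e_d,\alpha$ become $L/\nu$, $e_d/\sqrt\epsilon$, $\alpha\nu$, while $T$ and $\sigma$ are unchanged. The same symbols are kept for the normalized quantities.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:upper}.}
Put $\delta:=\sqrt2\Delta$. Since $H_c\ge2$, condition~\eqref{eq:T} implies $T\ge L+9\delta^2+8$, and
\begin{equation}\label{eq:facts}
T\ge8,\qquad L+8\delta^2+2\delta\le T,\qquad \delta\le T/16,\qquad \|A^k\|\le\Gamma/\sqrt2\le T/8 .
\end{equation}
Because $u^k\in\cY^{k-1}$, the iterate is compared with $\zeta^k:=[u^{*,k-1};\lambda^{*,k}]$, where $u^{*,-1}:=u^{*,0}$. Write $\tilde z^k=[\tilde u^k;\tilde\lambda^k]:=z^k-\zeta^k$ and $e^k:=y^k-g^k(u^k)$. Then $\|\zeta^k-\zeta^{k-1}\|^2\le2\sigma^2$ and $\Ex\|e^k\|^2\le2e_d^2$.

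For $i\in\cG_c$, introduce
\[
v_i^k:=\frac T{H_c}(u_i^k-x_i^k)-d_i^k,\qquad w_i^k:=u_i^0+\frac1T\sum_{j=1}^kv_i^j .
\]
By~\eqref{eq:x}, $x_i^k=w_i^{k-1}+T^{-1}\sum_{j=\ell_i(k)+1}^{k-1}d_i^j$. Hence
\begin{equation}\label{eq:uw}
u_i^k-w_i^{k-1}=(H_cv_i^k+J_i^k)/T .
\end{equation}
Define
\[
V^k:=\|z^k-\zeta^k\|^2+\|w^k-u^{*,k-1}\|^2+\sum_c\theta_c\|p_c^k-\lambda^{*,k}\|^2 .
\]
Let $V_-^k$ be the same expression with $z^{k-1},w^{k-1},p_c^{k-1}$ in place of $z^k,w^k,p_c^k$.

\smallskip
\emph{Step 1: optimality conditions.}
The projections in~\eqref{eq:u} and~\eqref{eq:lam} give
\begin{align*}
\big\langle T(u^k-u^{k-1})+v^k+u^k+\nabla f^{k-1}(\hat u^k)+(A^{k-1})^\sfT\lambda^k,\ \tilde u^k\big\rangle&\le0,\\
\big\langle T(\lambda^k-\lambda^{k-1})+\textstyle\sum_cb_cs_c^k+\lambda^k-y^k,\ \tilde\lambda^k\big\rangle&\le0 .
\end{align*}
The saddle-point conditions at times $k-1$ and $k$ give
\[
\big\langle u^{*,k-1}+\nabla f^{k-1}(u^{*,k-1})+(A^{k-1})^\sfT\lambda^{*,k-1},\tilde u^k\big\rangle\ge0,\qquad
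\big\langle\lambda^{*,k}-g^k(u^{*,k}),\tilde\lambda^k\big\rangle\ge0 .
\]
By convexity and smoothness on $\cY^{k-1}$,
\begin{align*}
\langle\nabla f^{k-1}(\hat u^k),\tilde u^k\rangle&\ge f^{k-1}(u^k)-f^{k-1}(u^{*,k-1})-\tfrac L2\|u^k-\hat u^k\|^2\\
&\ge\langle\nabla f^{k-1}(u^{*,k-1}),\tilde u^k\rangle-\tfrac L2\|u^k-u^{k-1}\|^2 .
\end{align*}
This is the only source of the term in $L$, and it vanishes if $\hat u^k=u^k$. Combining these inequalities and using $\|A^k\|\le T/8$,
\begin{multline}\label{eq:basic}
2T\langle z^k-z^{k-1},\tilde z^k\rangle+2\langle v^k,\tilde u^k\rangle+2\sum_cb_c\langle s_c^k,\tilde\lambda^k\rangle+2\|\tilde z^k\|^2\\
\le L\|z^k-z^{k-1}\|^2+2\langle(A^k-A^{k-1})\tilde u^k,\tilde\lambda^k\rangle+2\big(T\sigma/8+\|e^k\|\big)\|\tilde z^k\| .
\end{multline}

\emph{Step 2: the left side of~\eqref{eq:basic}.}
Expanding squares, and using~\eqref{eq:uw} and~\eqref{eq:p}, the first three terms add up to
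\[
T(V^k-V_-^k)+T\|z^k-z^{k-1}\|^2+\sum_c\Big[\frac{(2H_c-1)\|v_c^k\|^2+2\langle v_c^k,J_c^k\rangle}{T}+\Big(2-\frac1{H_c}\Big)b_c\|s_c^k\|^2\Big].
\]
Since $H_c\ge2$ and $2\langle v,J\rangle\ge-H_c\|v\|^2-\|J\|^2/H_c$, the bracket is at least
\[
F_c^k:=\frac{H_c\|v_c^k\|^2}{2T}-\frac{\|J_c^k\|^2}{H_cT}+\frac32b_c\|s_c^k\|^2 .
\]

\emph{Step 3: the right side of~\eqref{eq:basic}.}
Let $\bar A:=[-\bar S;\bar S]$ and $C^k:=2\langle(A^k-\bar A)\tilde u^k,\tilde\lambda^k\rangle$. Then $C^k=\langle\tilde z^k,\Xi^k\tilde z^k\rangle$ for a symmetric matrix $\Xi^k$ of norm at most $\delta$. The increment $r:=\tilde z^k-\tilde z^{k-1}$ satisfies $\|r\|^2\le2\|z^k-z^{k-1}\|^2+4\sigma^2$. Thus
\begin{align*}
2\langle(A^k-A^{k-1})\tilde u^k,\tilde\lambda^k\rangle&=C^k-C^{k-1}-2\langle\tilde z^k,\Xi^{k-1}r\rangle+\langle r,\Xi^{k-1}r\rangle\\
&\le C^k-C^{k-1}+\tfrac14\|\tilde z^k\|^2+(8\delta^2+2\delta)\big(\|z^k-z^{k-1}\|^2+2\sigma^2\big).
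\end{align*}
The last term of~\eqref{eq:basic} is at most $\frac34\|\tilde z^k\|^2+\frac1{24}T^2\sigma^2+\frac83\|e^k\|^2$. By~\eqref{eq:facts}, the terms in $\|z^k-z^{k-1}\|^2$ are absorbed by the left side, which leaves
\begin{equation}\label{eq:mid}
T(V^k-V_-^k)-C^k+C^{k-1}+\|\tilde z^k\|^2+\sum_cF_c^k\le\big(2T+\tfrac1{24}T^2\big)\sigma^2+\tfrac83\|e^k\|^2 .
\end{equation}

\emph{Step 4: contraction.}
One has $u_c^k-w_c^k=((H_c-1)v_c^k+J_c^k)/T$ and $\|\lambda^k-p_c^k\|\le\|s_c^k\|$. With $\sum_c\theta_c=1$ and $T\ge4H_c$, it follows that
\[
V^k\le3\|\tilde z^k\|^2+\sum_c\Big[\frac{H_c\|v_c^k\|^2}{T}+\frac{\|J_c^k\|^2}{H_cT}+\frac{b_c}2\|s_c^k\|^2\Big].
\]
Consequently,
\[
\|\tilde z^k\|^2+\sum_cF_c^k\ge\tfrac13V^k+\tfrac43B^k,\qquad B^k:=\sum_c\Big[b_c\|s_c^k\|^2-\frac{\|J_c^k\|^2}{H_cT}\Big].
\]
Also $(V_-^k)^{1/2}\le(V^{k-1})^{1/2}+2\sigma$, so $TV_-^k\le(T+\frac18)V^{k-1}+4T(1+8T)\sigma^2$.

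Set $U^k:=TV^k-C^k$. By~\eqref{eq:facts}, $\frac{15}{16}TV^k\le U^k\le\frac{17}{16}TV^k$. Substituting these bounds in~\eqref{eq:mid} gives
\[
\Big(1+\frac{16}{51T}\Big)U^k+\frac43B^k\le\Big(1+\frac2{15T}\Big)U^{k-1}+33T^2\sigma^2+\frac83\|e^k\|^2 .
\]
For $T\ge8$, one has $(1+\frac2{15T})/(1+\frac{16}{51T})\le q$. So, for a constant $\beta>0$ independent of $k$,
\begin{equation}\label{eq:rec}
U^k+\beta B^k\le qU^{k-1}+33T^2\sigma^2+\tfrac83\|e^k\|^2 .
\end{equation}

\emph{Step 5: summation.}
By Lemma~\ref{lem:loss} and $T\ge6\Gamma$,
\[
\frac{\|J_c\|_*^2}{H_cT}\le\frac{32\Gamma^2}{T^2}\,b_c\|s_c\|_*^2\le b_c\|s_c\|_*^2 .
\]
Hence $\sum_{k=1}^{\bar k}q^{\bar k-k}\Ex B^k\ge0$. Multiply~\eqref{eq:rec} by $q^{\bar k-k}$, take expectations, and sum. This gives $\Ex U^{\bar k}\le q^{\bar k}U^0+6T(33T^2\sigma^2+\frac{16}3e_d^2)$, and therefore
\[
\Ex V^{\bar k}\le\tfrac{17}{15}q^{\bar k}V^0+212\,T^2\sigma^2+35\,e_d^2 .
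\]
Finally, $V^0=2\|z^0-z^{*,0}\|^2$ and $\|z^{\bar k}-z^{*,\bar k}\|\le(V^{\bar k})^{1/2}+\sigma$. Since $\sqrt{212}+1/8<15$, bound~\eqref{eq:main} follows. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:lower}.}
For (a) and (b), assume $\sigma>0$. Let $\bar E:=E+1$ and $K:=2\lfloor\kappa/4\rfloor$, so that $K$ is even and $\kappa/4\le K\le\kappa/2$.

\smallskip
\emph{Network.}
The monitored nodes form a complete binary tree with depths $0,\ldots,K-1$. Each non-root node $n$ hosts a \emph{main} DER with setpoint $[P_n;Q_n]$. Each node also has a \emph{reserve} DER, located at an unmonitored node, with real power $P_n^{\rm res}$. If $n'$ and $n''$ are the children of $n$, the voltage at $n$ is
\[
V^{\max}+K(Q_n+P_{n'}+P_{n''}+P_n^{\rm res})+\bar a_n ,
\]
where nonexistent terms are omitted and $\bar a$ is set by the loads. The rows of $S$ have disjoint supports, so $\|S\|\le2K\le\kappa$.

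Let $\Lambda$ be a large constant and $\cD=[0,\Lambda]^{2M}$. A main DER has zero cost. It is either \emph{on}, with region $\{[-x;x]:|x|\le\Lambda\}$, or \emph{off}, with region $\{0\}$. A reserve DER has region $[-\Lambda,0]\times\{0\}$ and cost $-K\Lambda P_n^{\rm res}$. The reserves make the OPF problem feasible, and their cost keeps them at zero at every saddle point. Take $V^{\min}$ so low that the lower limits are never active, so that $\gamma^*=0$.

A \emph{configuration} turns on exactly one child of each non-leaf node. Following these children from the root defines the \emph{active path}.

\smallskip
\emph{Saddle point.}
Suppose that $\bar a$ equals $Kx_0\ge0$ at the root and zero elsewhere. Define $\varphi>0$ by $\cosh\varphi=1+K^{-2}$, and put
\[
x_j=x_0\frac{\sinh((K-j)\varphi)}{\sinh(K\varphi)},\qquad \mu_j=K(x_j-x_{j+1})\ge0 .
\]
Assign the setpoint $[-x_j;x_j]$ and the multiplier $\mu_j$ to depth $j$ of the active path, and zero to everything else. Each multiplier equals its constraint value, and $2x_j+K(\mu_j-\mu_{j-1})=0$ for $1\le j<K$. So this is the saddle point.

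Call $\psi:=x_0\sqrt{2K}$ the \emph{amplitude}; the saddle point is linear in $\psi$. Its squared norm is $2\sum_{j=1}^{K-1}x_j^2+K^2\sum_{j=0}^{K-1}(x_j-x_{j+1})^2$, which $(x_j)$ minimizes given $x_0$ and $x_K=0$. Comparison with the profile $x_0(1-j/K)$ gives $\|z^*\|\le\psi$. Moreover, $K\varphi\le\sqrt2$ and $\sinh\sqrt2<2$ imply $x_j\ge x_0(1-j/K)/\sqrt2$. Thus the part of $u^*$ at depths at least $K/2$ has norm
\begin{equation}\label{eq:tail}
\Big(2\sum_{j\ge K/2}x_j^2\Big)^{1/2}\ge x_0\sqrt{K/24}\ge\psi/7 .
\end{equation}
The saddle operator is $1$-strongly monotone. Adding a vector to $\bar a$, called a \emph{mask}, therefore moves $z^*$ by at most the norm of that vector.

\smallskip
\emph{Episodes.}
Deliver every $\bar E$th packet to all DERs, and no others. Time then splits into \emph{rounds} of $\bar E$ steps, in which setpoints do not depend on measurements of the current round.

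An \emph{episode} starts from $\bar a=0$, where $z^*=0$ in every configuration, and fixes one configuration. It raises $\psi$ by $\sigma/2$ per step for $R$ rounds, with masks of norm at most $\sigma/4$. It then lowers $\psi$ to zero at the same speed, without masks. The drift is at most $\sigma/2+2(\sigma/4)=\sigma$, and the peak amplitude is $\bar\psi=R\bar E\sigma/2$. An \emph{idle} episode keeps $\bar a=0$ instead.

It suffices to show that, after any finite sequence of episodes, some further episode produces the claimed error. Since the controller is deterministic, concatenating these episodes defines a single problem with uniformly bounded data.

\smallskip
\emph{Part (a).}
Take $R=K/2$. Compare an unmasked episode with the idle one in the same configuration. By induction on $r$, the measurements at depths at least $r$ agree through round $r$. Indeed, they depend only on DERs that read nodes of depth at least $r-1$, and those DERs act identically through round $r$.

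In particular, the main DERs at depths at least $K/2$ act identically in round $R$. By~\eqref{eq:tail}, one of the two episodes has error at least $\bar\psi/14=\bar EK\sigma/56\ge\bar E\kappa\sigma/224$.

\smallskip
\emph{Part (b).}
Let $h:=\lceil4\log_2(K\bar E)\rceil$, so that $h\le4\log_2(\kappa\bar E)$. It suffices to obtain the error $\bar EK\sigma/(64h)$.

If $K<2h$, take $R=1$. No DER can tell an episode from the idle one during its first round. So one of the two has error at least $\bar\psi/14=\bar E\sigma/28$, which is enough.

Now let $K\ge2h$, which forces $h\ge12$ and $K\ge24$. Take $R=\lfloor K/(2h)\rfloor$, so that $\bar\psi/8\ge\bar EK\sigma/(64h)$. Suppose, for contradiction, that every next episode keeps $\|u^k-u^{*,k}\|<\bar\psi/8$ throughout. Then $\|u^k\|\le2\bar\psi$ in every such episode.

For $r=0,\ldots,R$, the construction below provides a node $o_r$ of depth $rh$ and a record of measurements for rounds $1,\ldots,r$. It also fixes the states of all main DERs that are not strictly below $o_r$, so that the active path passes through $o_r$. Two properties are maintained for every configuration that extends the fixed states:
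\begin{enumerate}
\item[(i)] some admissible masks produce exactly this record;
\item[(ii)] if $r\ge1$, then under these masks the main DERs in the subtree rooted at $o_r$ have setpoints of joint norm at most $\sigma/(8K)$ at each step of round $r$.
\end{enumerate}
For $r=0$, take the root.

Given stage $r<R$, the setpoint of each DER in round $r+1$ is determined by the record and its own state. For DERs strictly below $o_r$, denote it by $u_i^k(\mathrm{on})$ or $u_i^k(\mathrm{off})$. Consider the two configurations that choose all left children, or all right children, below $o_r$. By (i), each extends to an episode with the given record, and each of these DERs is on in one and off in the other. Hence
\[
\sum_{k\text{ in round }r+1}\ \sum_{i\text{ strictly below }o_r}\big(\|u_i^k(\mathrm{on})\|^2+\|u_i^k(\mathrm{off})\|^2\big)\le8\bar E\bar\psi^2=2\bar E^3R^2\sigma^2 .
\]
The $2^h\ge K^4\bar E^4$ descendants of $o_r$ at depth $(r+1)h\le K/2$ have disjoint subtrees. Choose as $o_{r+1}$ one whose subtree contributes at most $2R^2\sigma^2/K^4\le\sigma^2/(64K^2)$ to this sum. Both states were counted, so (ii) holds in every configuration. Fix the remaining states not strictly below $o_{r+1}$ so that the active path reaches $o_{r+1}$.

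In round $r+1$, apply the mask $-K(Q_n^k+P_{n'}^k+P_{n''}^k)$ at each node $n$ of the chosen subtree, and zero elsewhere. By (ii), its norm is at most $2K\cdot\sigma/(8K)=\sigma/4$. Measurements inside the subtree now depend only on reserve DERs. Those outside depend only on $\psi$, on reserve DERs, and on main DERs with fixed states. So all remaining configurations give the same record, and (i) holds at stage $r+1$.

At stage $R$, pick any remaining configuration. Omit the masks of round $R$, which does not affect the setpoints of that round. At the end of the round, the part of $u^*$ in~\eqref{eq:tail} lies in the subtree of $o_R$. By (ii), $\bar\psi\ge\sigma/2$, and $K\ge24$, the error is at least $\bar\psi/7-\sigma/(8K)\ge\bar\psi/8$. This is a contradiction.

\smallskip
\emph{Part (c).}
Take one DER with zero cost, a large box as its region, and voltage $V^{\max}+P+\bar a$. For $\bar a\ge0$, one has $P^*=-\bar a/2$. The case $\bar a=0$ with measurement error $e_d$, and the case $\bar a=2e_d$ with error $-e_d$, give identical measurements. Their targets differ by $e_d$, so $\mathrm{err}\ge e_d/2$ in one of them. \hfill$\blacksquare$

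\medskip
\noindent\emph{Proof of Proposition~\ref{prop:old}.}
In normalized units, $0<\alpha<1$. Take zero cost, voltage $V^{\max}+\kappa P+1$, large boxes $\cY$ and $\cD=[0,\Lambda]^2$, and a remote lower voltage limit. Then $\mu^*=1/(1+\kappa^2)>0$. Near the saddle point, with $\gamma=0$, the deviations obey
\[
P^{k+1}=(1-\alpha)P^k-\alpha\kappa\mu^{\ell},\qquad \mu^{k+1}=(1-\alpha)\mu^k+\alpha\kappa P^k,\qquad \ell=\bar E\lfloor k/\bar E\rfloor ,
\]
where $\bar E=E+1$. Put $h:=1-(1-\alpha)^{\bar E}$ and $\beta:=\alpha\bar E(1-\alpha)^{\bar E-1}$. The map over one period is
\[
\Phi=\begin{bmatrix}1-h&-\kappa h\\ \kappa\beta&1-h-\kappa^2(h-\beta)\end{bmatrix},
\]
with $\det(I-\Phi)=(1+\kappa^2)h^2$ and $\det\Phi=(1-h)^2+\kappa^2(\beta-h(1-h))$.

Suppose that $\Phi$ has spectral radius at most one. Then $\det(I-\Phi)\le4$, so $h\le2/\kappa\le1/2$. From $\alpha/(1-\alpha)\ge-\ln(1-\alpha)$ one gets $\beta\ge(1-h)(h+h^2/2)$. Thus $\det\Phi\le1$ forces $\kappa^2h^2/4\le2h$, and
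\[
\alpha\bar E\le-\ln(1-h)\le2h\le16/\kappa^2 .
\]
This proves (a).

For (b), use the cost $-Q^{*,k}Q$, where $Q^{*,k}$ is a triangular wave of slope $\pm\sigma$ inside the box. Then $Q^{k+1}-Q^{*,k}=(1-\alpha)(Q^k-Q^{*,k})$, so the lag along a ramp tends to $\sigma/\alpha$. For long enough ramps, $\mathrm{err}\ge\sigma/(2\alpha)\ge\bar E\kappa^2\sigma/32$. \hfill$\blacksquare$

\end{document}
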